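# SYNCHRONIZATION OF CONSTANT-GAIN SIGN-TYPE ALGORITHMS WITH NONDEGENERATE DATA: THE ROLE OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the iterates of a discontinuous stochastic approximation in $R^d$ with constant gain $\varepsilon$ are eventually determined by the data. The updates are piecewise constant, stable and monotone in the mean, and their jumps have densities which obey upper and lower bounds. The main example is the sign-error algorithm with light-tailed regressors and dependent data having a positive conditional density.

For $d=1$, the mean distance between two runs on the same data, averaged over $N$ steps, has order $1/\log N$. For $d\ge2$ it remains of order $\varepsilon$. A small leakage $\lambda$ makes the decisions of two neighboring runs agree eventually, but for $d\ge2$ this takes a mean time of order $\varepsilon^{-1}\lambda^{-d}$.

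Without leakage, and for stationary Markov data satisfying a further density condition, the stationary solution is unique in law. Its conditional distribution given the entire data sequence has dimension exactly $d-1$. Thus, for $d\ge2$, no function of the data is a stationary solution.

## I. Introduction

Averaging and weak convergence methods describe the distribution of a constant-gain stochastic approximation after its transient. Kushner [1] showed that discontinuous dynamics need not interfere. The noise smooths the discontinuity, and the error divided by $\sqrt\varepsilon$ has a Gauss-Markov limit, just as for a smooth algorithm. See [2], [3], [4] for further work on sign and quantile algorithms.

For smooth contracting algorithms, the transient also ends path by path. Two runs on the same data approach each other geometrically, and the stationary iterate is a function of the past data [5], [6]. This property is needed if a receiver is to reproduce a transmitter's adaptation after a channel error, or if a corrupted datum is to be forgotten. It also underlies the coupling arguments in recent steady-state theory [6], [7]. We determine what becomes of it when the step is selected by a logical test.

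Consider

$$X_{n+1}=(1-\varepsilon\lambda)X_n+\varepsilon H(X_n,\xi_n),\qquad X_n\in R^d, \tag{1.1}$$

where $0<\varepsilon\le1$, $0\le\lambda\le1/2$, and $H(\cdot,\xi)$ is piecewise constant. The parameter $\lambda$ is the leakage, or weight decay. No truncation is used. Our example is

$$H(x,\xi)=a\,\big(\beta-I\{y<\langle a,x\rangle\}\big),\qquad \xi=(a,y)\in R^d\times R,\quad 0<\beta<1. \tag{1.2}$$

This is the subgradient method for quantile regression. For $\beta=1/2$ it is the sign-error algorithm.

Let $X_n,\tilde X_n$ be two runs with the same data and different initial values. Under the stability and density conditions (A1)-(A5) below, we prove the following.

1. For $\lambda=0$, the runs synchronize in time average if $d=1$, at a logarithmic rate. If $d\ge2$, their mean distance remains of order $\varepsilon$. This is too small for the diffusion approximation to detect.
2. For small $\lambda>0$ and an initial difference of order $\varepsilon$, the last disagreement occurs at a mean time of order $\varepsilon^{-1}\lambda^{-d}$. There is an additional factor $\log(1/\lambda)$ if $d=1$.
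3. For $\lambda=0$ and Markov data satisfying (A6), the conditional law of the stationary iterate, given all past and future data, has dimension $d-1$. In this sense the data determine exactly one of the $d$ dimensions, at every gain.

The first two results require no stationarity or mixing, and the law of the data may depend on the iterates.

The closest earlier work is that of Gorodetski and Kleptsyn [8] on random double rotations of tori. They give a criterion for synchronization on the circle and prove its absence in higher dimensions. In that model, the dichotomy and its explanation by the holding times of the difference process are theirs. In (1.1) the state space is not compact, the data are dependent, and the difference is not a Markov chain. We know of no earlier determination of the dimension, or of the synchronization time under leakage, for systems of either type.

Recursions whose solutions are unique in law without being functions of the noise are familiar from Tsirel'son's equation [9]. For smooth random maps, the dimension of the conditional law is given by the Lyapunov exponents [10]. Here, when $\lambda=0$, all the exponents vanish and the loss of a dimension comes from the discontinuities. For general nonsmooth convex losses, worst-case bounds on the distance between two runs grow like $\varepsilon\sqrt n$ [11].

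**Outline of the paper.** Section II contains the assumptions and the basic estimates, which use perturbed Liapunov functions in the spirit of [1]. Section III treats two runs, without and with leakage. The dimension theorem is proved in Section IV.

**A note on the mechanism.** The following heuristic guides the proofs. A difference of size $\varepsilon r$ persists until a discontinuity falls between the runs, which takes about $1/(\varepsilon r)$ steps. Such differences are created at a rate proportional to $\varepsilon r^d$. So each dyadic scale $r$ receives a share of time proportional to $r^{d-1}$, and these shares are summable exactly when $d\ge2$.

This calculation only bounds the dimension from below. For the opposite bound we show that a thinly spread conditional law cannot persist, because a small ball around the iterate would collect too much mass before a discontinuity divided it.

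**A note on stationary solutions and dimension.** For stationary data, a *stationary solution* is a process $\{X_n,\ -\infty<n<\infty\}$ which satisfies (1.1) and is jointly stationary with the data. It may be defined on an enlarged probability space, and we do not require it to be nonanticipative. Let $B(x,r)$ denote the closed ball. A measure $\mu$ has *exact dimension* $s$ if $\log\mu(B(x,r))/\log r\to s$ as $r\to0$ for $\mu$-almost all $x$. Its Hausdorff dimension is then $s$.

## II. Assumptions and Basic Estimates

**Notation.** The data take values in a Polish space, and $H$ is Borel. Let $E_n,P_n$ denote conditioning on a filtration $\mathcal F_n$ which measures the initial values and $\{\xi_j,\ j<n\}$. Write $J=H(x,\xi_n)-H(\tilde x,\xi_n)$. A ball is *cut* at time $n$ if $H(\cdot,\xi_n)$ is not constant on it. This event is assumed jointly measurable in the ball and the datum.

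**Assumptions.** There are an integer $M\ge1$ and numbers $c_R>0$ such that the following hold w.p.1, for all $n,x,\tilde x,r,R$.

**(A1)** $E_n\langle x,H(x,\xi_n)\rangle\le M-|x|/M$ and $E_n e^{|H(x,\xi_n)|/M}\le M$.

**(A2)** $H(x,\xi)\in\{h_1(\xi),\dots,h_M(\xi)\}$ for Borel functions $h_i$, and $P_n\{B(x,r)\text{ is cut}\}\le Mr$.

**(A3)** For Borel sets $A$ not containing $0$,
$$E_n\big[e^{(|H(x,\xi_n)|+|H(\tilde x,\xi_n)|)/M};\ J\in A\big]\le M|x-\tilde x|\int_Ae^{-|j|/M}dj .$$

**(A4)** For $x,\tilde x\in B(0,R)$ and Borel $A\subset B(0,R)$,
$$P_n\{J\in A\}\ge c_R\int_A\langle -j,x-\tilde x\rangle^+dj .$$

**(A5)** For $x,\tilde x\in B(0,R)$, $\ E_n\langle J,x-\tilde x\rangle\le-c_R|x-\tilde x|^2$.

The positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on $d$ and the constants in the assumptions.

**The example.** For (1.2), suppose that $\xi_n$ has a conditional density $p_n$. Let it be bounded away from zero on each compact set, uniformly in $n$ and the past, and let

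$$p_n(a,y)\le Ce^{-|a|/C}(1+|y|)^{-2}. \tag{2.1}$$

For instance, take $y_n=\langle a_n,\theta\rangle+\zeta_n$, where $(a_n,\zeta_n)$ is a uniformly bounded function of the past plus an independent Gaussian innovation with a fixed nondegenerate law.

Then (A1)-(A5) hold. First,
$$\langle x,H\rangle\le-\min(\beta,1-\beta)|\langle a,x\rangle|+2|\langle a,x\rangle|\,I\{|y|\ge|\langle a,x\rangle|\}.$$
The last term has bounded mean by (2.1), and $E_n|\langle a,x\rangle|\ge c|x|$. With $|H|\le|a|$, this gives (A1). A cut requires $|y-\langle a,x\rangle|\le|a|r$, which gives (A2).

Finally, $J=-a\,\mathrm{sign}\langle a,x-\tilde x\rangle$ if $y$ is between $\langle a,x\rangle$ and $\langle a,\tilde x\rangle$, and $J=0$ otherwise. So the density of $J$ at $j\neq 0$ is the sum of the integrals of $p_n(j,\cdot)$ and $p_n(-j,\cdot)$ over intervals of length $\langle-j,x-\tilde x\rangle^+$. This gives (A3), (A4) and (A5).

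**The difference process.** Assume (A1)-(A5) from now on. Put
$$D_n=(X_n-\tilde X_n)/\varepsilon,\qquad \delta_n=\min(|D_n|,1),\qquad J_n=H(X_n,\xi_n)-H(\tilde X_n,\xi_n).$$
Thus $D_{n+1}=\bar D_n+J_n$, where $\bar D_n=(1-\varepsilon\lambda)D_n$. The runs *disagree* at time $n$ if $J_n\ne0$. Let $\tau_n=\inf\{k\ge0:J_{n+k}\ne0\}$.

With $v(x)=(1+|x|^2)^{1/2}$, define
$$V_n=e^{\eta v(X_n)}+e^{\eta v(\tilde X_n)},\qquad W_n=1+\kappa\delta_nV_n,\qquad I_n=I\{|X_n|,|\tilde X_n|\le R_0\}.$$

**Lemma 1.** *The constants $\eta,\kappa,c_1\in(0,1)$ and $R_0\ge4M^2$ can be chosen, independently of $\varepsilon$ and $\lambda$, so that*

$$E_nV_{n+1}\le(1-c\varepsilon)V_n+C\varepsilon I_n, \tag{2.2}$$

$$\begin{aligned}E_n[V_{n+1};\,J_n\ne0]&\le C\varepsilon|D_n|V_n,\\ E_n[V_{n+1};\,J_n\ne0,\,D_{n+1}\in A]&\le C\varepsilon\delta_nV_n\int_A(1+|z|)\,dz,\end{aligned} \tag{2.3}$$

$$E_n[W_{n+1};\,J_n=0]\le(1-c_1\varepsilon\delta_n)W_n. \tag{2.4}$$

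*Moreover,*

$$P_n\{\tau_n\ge k\}\le2V_ne^{-c_1\varepsilon\delta_nk}\quad\text{if }\lambda=0, \tag{2.5}$$

$$P_n\{\tau_n=\infty\}\le2V_n(1+|D_n|)^{-c_1/(2\lambda)}\quad\text{if }\lambda>0, \tag{2.6}$$

$$P_n\{\tau_n<k\}\le M|D_n|\min(\varepsilon k,1/\lambda). \tag{2.7}$$

**Proof.** By concavity of the square root,

$$v(x+u)-v(x)\le\frac{2\langle x,u\rangle+|u|^2}{2v(x)}. \tag{2.8}$$

Let $\bar x=(1-\varepsilon\lambda)x$ and $\Delta=v(\bar x+\varepsilon H)-v(\bar x)$. Then $|\Delta|\le\varepsilon|H|$, and (A1), (2.8) give $E_n\Delta\le-c\varepsilon$ for large $|x|$. For $\eta\le1/(2M)$, we have $E_ne^{\eta\Delta}\le1+\eta E_n\Delta+C\eta^2\varepsilon^2$. Since $v(\bar x)\le v(x)$, a small $\eta$ yields
$$E_ne^{\eta v(X_{n+1})}\le(1-2c\varepsilon)e^{\eta v(X_n)}+C\varepsilon .$$
Add the inequalities for the two runs and take $R_0$ large to get (2.2).

By (A3), the measure in the second line of (2.3) has density at most $M\varepsilon|D_n|V_ne^{-|z-\bar D_n|/M}$. Both lines follow, the second because $|D_n|\le2|z|+2|z-\bar D_n|$.

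By (A4), $P_n\{J_n\ne0\}\ge c\varepsilon\delta_nI_n$. If $J_n=0$, then $\delta_{n+1}\le\delta_n$. So the left side of (2.4) is at most
$$1-c\varepsilon\delta_nI_n+\kappa\delta_n[(1-c\varepsilon)V_n+C\varepsilon I_n].$$
For small $\kappa$ this is at most $W_n-c\kappa\varepsilon\delta_nV_n$. Since $W_n\le2V_n$, (2.4) follows.

Put $u_i=(1-\varepsilon\lambda)^i|D_n|$. Iterating (2.4) gives
$$P_n\{\tau_n\ge k\}\le2V_n\exp\Big(-c_1\varepsilon\sum_{i<k}\min(u_i,1)\Big).$$
This is (2.5) when $\lambda=0$. It implies (2.6), since $\log(1+u_i)-\log(1+u_{i+1})\le2\varepsilon\lambda\min(u_i,1)$. Finally, (A2) bounds the left side of (2.7) by $M\varepsilon\sum_{i<k}u_i$. Q.E.D.

We always suppose that $K=E(V_0+|D_0|)<\infty$. By (2.2), $EV_n\le C+(1-c\varepsilon)^nEV_0$.

Given $\rho\in(0,1/2)$, call the time $n$ *good* if $I_n=1$ and $\rho\le|D_n|\le1/\rho$. Define
$$S_N=\varepsilon E\sum_{n<N}\delta_nV_n,\qquad G_N=\varepsilon E\sum_{n<N}I\{n\text{ is good}\}.$$
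The first sum controls the creation of small differences from above, and the second controls it from below. The next lemma compares them.

**Lemma 2.** *There is a $\rho$, independent of $\varepsilon$, such that for $\lambda\le\rho^2$ and every bounded stopping time $N$,*

$$S_N\le C(K+G_N). \tag{2.9}$$

**Proof. Part 1.** Let $\Phi_n=V_n\min(|D_n|,\gamma)$, where $\gamma\le1$. We have
$$\min(|D_{n+1}|,\gamma)\le\min(|D_n|,\gamma)+\gamma I\{J_n\ne0,\ |D_n|<\gamma\}.$$
Hence (2.2), (2.3) give $E_n\Phi_{n+1}\le(1-c\varepsilon+C\gamma\varepsilon)\Phi_n+C\varepsilon\delta_nI_n$. Fix $\gamma$ small and sum. Since $\Phi_n\ge\gamma\delta_nV_n$,

$$S_N\le CK+C\varepsilon E\sum_{n<N}\delta_nI_n. \tag{2.10}$$

**Part 2.** We next bound the contributions of large and small differences to (2.10). By (A3), $E_n|J_n|^2\le C\varepsilon|D_n|$. By (A5), $E_n\langle D_n,J_n\rangle\le-c\varepsilon|D_n|^2I_n$. Also $\delta_n/2\le|D_n|/v(\bar D_n)\le2\delta_n$. Thus (2.8) yields
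$$E_nv(D_{n+1})\le v(D_n)+C\varepsilon\delta_n-c\varepsilon|D_n|\delta_nI_n,$$
and so

$$\varepsilon E\sum_{n<N}|D_n|\delta_nI_n\le C(K+S_N). \tag{2.11}$$

The times with $|D_n|>1/\rho$ therefore contribute at most $C\rho(K+S_N)$ to (2.10).

Let $\chi_n=\min(1,|D_n|/(2\rho))$. If $J_n=0$, then $\chi_{n+1}-\chi_n\ge-\varepsilon\lambda\delta_n/(2\rho)$. If $J_n\ne0$, then
$$\chi_{n+1}-\chi_n\ge\tfrac12I\{|D_n|<\rho\}-I\{|D_{n+1}|\le2\rho\}.$$
By (A4), (2.3) and $\lambda\le\rho^2$,
$$E_n\chi_{n+1}-\chi_n\ge c\varepsilon\delta_nI_nI\{|D_n|<\rho\}-C\rho\,\varepsilon\delta_nV_n .$$
So the times with $|D_n|<\rho$ contribute at most $C+C\rho S_N$.

Altogether $S_N\le C(K+G_N)+C\rho S_N$, where $C$ does not depend on $\rho$. Since $S_N<\infty$, a small $\rho$ gives (2.9). Q.E.D.

Fix this $\rho$. Define $\Lambda(s)=\log(1/s)$ if $d=1$, and $\Lambda(s)=1$ if $d\ge2$.

**Lemma 3.** *Let $X_0\ne\tilde X_0$ be nonrandom, $0<s\le1/2$ and $s\ge4\lambda/c_1$. Then*

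$$\varepsilon\sum_{n<N}E\big[I\{\delta_n>s\}+\lambda s^{-2}\delta_nI\{\delta_n\le s\}\big]\le C\big(V_0/\delta_0+\Lambda(s)S_N\big). \tag{2.12}$$

**Proof.** Let $f(u)=\min(1/u,u/s^2)$ and $\Psi_n=f(\delta_n)W_n$. Note that $f(1)=1$ and $\int_{|z|\le1}f(|z|)dz\le C\Lambda(s)$.

Suppose that $|D_n|\le1$. By (2.3), $E_n[\Psi_{n+1};J_n\ne0]\le C\varepsilon\Lambda(s)\delta_nV_n$. By (2.4),
$$E_n[\Psi_{n+1};J_n=0]\le f((1-\varepsilon\lambda)\delta_n)(1-c_1\varepsilon\delta_n)W_n .$$
If $\delta_n\le s$, the right side is at most $\Psi_n-\varepsilon\lambda\delta_n/s^2$. If $\delta_n>s$, it is at most $(1+2\varepsilon\lambda)(1-c_1\varepsilon\delta_n)\Psi_n\le\Psi_n-c_1\varepsilon/2$.

Suppose that $|D_n|>1$. Unless a disagreement takes $D_{n+1}$ into the unit ball, $f(\delta_{n+1})\le1+2\varepsilon\lambda$. Also $E_nW_{n+1}\le W_n+C\varepsilon$. Using (2.3) and enlarging $C$, we get $E_n\Psi_{n+1}\le\Psi_n-\varepsilon+C\varepsilon\Lambda(s)V_n$.

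Summing these inequalities gives (2.12). Q.E.D.

**Creation of small differences.** For $r\le\rho/4$, let $k_r=\lfloor1/(2M\varepsilon r)\rfloor$ and
$$Q_n(r)=\{J_n\ne0,\ r/2<|D_{n+1}|\le r,\ \tau_{n+1}\ge k_r\}.$$
If $n$ is good, $|z|\le r$ and $j=z-\bar D_n$, then $|j|\le1+1/\rho$ and $\langle-j,X_n-\tilde X_n\rangle\ge\varepsilon\rho^2/4$. By (A4) and (2.7),

$$P_n(Q_n(r))\ge c\,\varepsilon r^d\qquad\text{at good times.} \tag{2.13}$$

To an occurrence of $Q_n(r)$ we attach the *block* of times $n+1,\dots,n+1+k_r$. It has more than $1/(2M\varepsilon r)$ elements, and $|D|\le r$ throughout. As $n$ varies and $r$ runs over powers of $2$, the blocks which occur are disjoint.

## III. Two Runs on the Same Data

Define $m_N=N^{-1}\sum_{n<N}E|X_n-\tilde X_n|$.

**Theorem 1.** *Assume (A1)-(A5). Let $\lambda=0$, and let $X_0\ne\tilde X_0$ be nonrandom. Then $\limsup_n|X_n-\tilde X_n|\ge\rho\varepsilon$ w.p.1.*

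*(a) If $d=1$, then $0<\liminf m_N\log N\le\limsup m_N\log N<\infty$.*

*(b) If $d\ge2$, then $c\varepsilon\le\liminf m_N\le\limsup m_N\le C\varepsilon$. Moreover, for $0<r\le1$,*

$$cr^{d-1}\le\liminf_N\frac1N\sum_{n<N}P\{|D_n|\le r\}\le\limsup_nP\{|D_n|\le r\}\le Cr^{d-1}. \tag{3.1}$$

*The upper bounds also hold for random initial values which are distinct w.p.1 and have $K<\infty$.*

**Proof. Part 1.** By (2.3), $D_n\ne0$ for all $n$, w.p.1. By (2.5), there are infinitely many disagreements. Let $\sigma$ be the first time that $|D_n|\ge\rho$. No earlier time is good, so $S_{\sigma\wedge N}\le CK$ by Lemma 2. By (A2), the mean number of disagreements before $\sigma$ is at most $CK$. Hence $\sigma<\infty$ w.p.1. The same argument applies from any starting time, which proves the first assertion.

**Part 2.** Let $d=1$. In this part the constants may depend on $\varepsilon$ and the initial values. Since $|X_n-\tilde X_n|\le C\delta_nV_n$,

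$$\rho G_N\le Nm_N\le CS_N. \tag{3.2}$$

Consider the blocks with $n<N$ and dyadic $r\in[1/(\varepsilon N),\rho/4]$. They lie in $[1,2N]$. By (2.13), each $r$ contributes a mean total length of at least $cG_N$. Thus $G_N\le CN/\log N$ for large $N$, and (2.9), (3.2) give the upper bound.

For the lower bound, take $s=N^{-2}<\delta_0$. By (2.3), $P\{\delta_n\le s\}\le CsS_N\le C/N$ for $n\le N$. Lemma 3 then gives $cN\le C+CS_N\log N$. By (2.9), $G_N\ge cN/\log N$ for large $N$. Now use (3.2).

**Part 3.** Let $d\ge2$. Decompose according to the last disagreement before $n$. By (2.3) and (2.5),
$$P\{|D_n|\le r\}\le P\{\tau_0\ge n\}+C\varepsilon\sum_{k<n}EV_k\int_{|z|\le r}e^{-c_1\varepsilon|z|(n-k-1)}dz .$$
The first term tends to zero by (2.5), and $\limsup EV_k\le C$. Also,
$$\varepsilon\sum_{i\ge0}\int_{|z|\le r}e^{-c_1\varepsilon|z|i}dz\le C\int_{|z|\le r}\frac{dz}{|z|}\le Cr^{d-1}.$$
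This proves the upper bound in (3.1).

It follows that $\liminf E\delta_n\ge c$. Hence $\liminf m_N\ge c\varepsilon$ and, by (2.9), $\liminf G_N/(\varepsilon N)\ge c$. Counting the blocks for a fixed $r\le\rho/4$ gives the lower bound in (3.1). Monotonicity extends it to $r\le1$.

It remains to bound $m_N$ from above. By (2.11), the time average of $E|D_n|I_n$ has upper limit at most $C$. For the other times, let $w(x)=(|x|-R_0/2)^+$. Since $R_0/2\ge2M^2$, (A1) gives
$$E_nw^2(X_{n+1})\le w^2(X_n)-\varepsilon w(X_n)/M+C\varepsilon^2 .$$
So the time average of $Ew(X_n)$ has upper limit at most $C\varepsilon$, and likewise for $\tilde X_n$. When $I_n=0$, we have $|X_n-\tilde X_n|\le4w(X_n)+4w(\tilde X_n)$. Q.E.D.

Now let $\lambda>0$. Let $T$ be one plus the time of the last disagreement, with $T=0$ if there is none and $T=\infty$ if there are infinitely many. From time $T$ on, the difference is multiplied by $1-\varepsilon\lambda$ at each step. We take an initial difference of order $\varepsilon$, such as a single corrupted datum produces. At a fixed gain, any two distinct initial values satisfy this hypothesis for some $b$.

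**Theorem 2.** *Assume (A1)-(A5). Let the initial values be nonrandom, with $|X_0|\le b$ and $\varepsilon/b\le|X_0-\tilde X_0|\le b\varepsilon$. There are positive $\lambda_0,c,C$, depending also on $b$ but not on $\varepsilon$, such that for $0<\lambda\le\lambda_0$,*

$$\frac{c\,\Lambda(\lambda)}{\varepsilon\lambda^d}\le ET\le\frac{C\,\Lambda(\lambda)}{\varepsilon\lambda^d}, \tag{3.3}$$

$$P\{\varepsilon\lambda^dT\le t\}\le C(t+e^{-c/\lambda}),\qquad t>0. \tag{3.4}$$

For $d\ge2$, therefore, $\varepsilon^{-1}\lambda^{-d}$ is the order of $T$ in probability as well as in the mean.

**Proof. Part 1.** Take $r=\lambda/(2M)$. By (2.7), a disagreement which takes $D$ into $B(0,r)$ is the last one with conditional probability at least $1/2$. There is at most one last disagreement. Hence (2.13) gives $cr^dG_\infty\le1$, and Lemma 2 gives $S_\infty\le C\lambda^{-d}$.

Next, $T=\sum_{n\ge0}I\{\tau_n<\infty\}$, and $P_n\{\tau_n<\infty\}\le\min(1,M|D_n|/\lambda)$ by (2.7). For $s=4\lambda/c_1$, this is at most a constant times the bracket in (2.12). The upper bound in (3.3) follows. In particular, $T<\infty$ w.p.1.

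**Part 2.** By (2.6), $P\{T=0\}\le Ce^{-c/\lambda}$. By (2.3) and (2.6), for small $\lambda$,
$$P\{T=n+1\}\le C\varepsilon E[\delta_nV_n]\int_{R^d}(1+|z|)^{1-c_1/(2\lambda)}dz\le C\lambda^d\varepsilon E[\delta_nV_n].$$
Since $EV_n\le C$, this proves (3.4). Summing over all $n$ gives $S_\infty\ge c\lambda^{-d}$. By Lemma 2, $G_\infty\ge c\lambda^{-d}$ for small $\lambda$.

At a good time, (2.13), (2.3) and (2.6) yield
$$P_n\big(Q_n(r)\cap\{\tau_{n+1}<\infty\}\big)\ge\varepsilon r^d\big[c-C(1+r/2)^{-c_1/(2\lambda)}\big].$$
The bracket is at least $c/2$ when $C_1\lambda\le r\le\rho/4$, for a large constant $C_1$. On this event the whole block precedes $T$. Summing over dyadic $r$ in this range,
$$ET\ge c\,\varepsilon^{-1}G_\infty\sum_rr^{d-1}\ge c\,\varepsilon^{-1}\lambda^{-d}\Lambda(\lambda).\qquad\text{Q.E.D.}$$

## IV. The Dimension Theorem

We add one assumption.

**(A6)** $\{\xi_n\}$ is a stationary Markov chain, each of whose transition laws satisfies (A1)-(A5). Its transition density with respect to some probability $\nu$ takes values in $(0,M]$. For each $x$, the law of $H(x,\cdot)$ under $\nu$ has a Lebesgue density with values in $(0,M]$.

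In the example of Section II, (A6) holds whenever the data are a stationary Markov chain whose transition density obeys the stated bounds. Take $\nu$ proportional to the right side of (2.1).

**Theorem 3.** *Assume (A1)-(A6), and let $\lambda=0$. There is a stationary solution, and its joint law with the data is unique. The Markov chain $(X_n,\xi_n)$ converges to its stationary law in total variation from every initial state.*

*Let $\mu_0$ be the conditional law of the stationary $X_0$ given $\{\xi_j,\ -\infty<j<\infty\}$. Then $\mu_0$ has exact dimension $d-1$, w.p.1. In addition:*

*(a) If $d=1$, then $X_0$ is a function of $\{\xi_j,\ j<0\}$.*

*(b) If $d\ge2$, then $\mu_0$ is nonatomic and singular w.p.1, so no stationary solution is a function of the data. With the infimum taken over all measurable functions of the entire data sequence,*

$$c\varepsilon\le\inf_gE|X_0-g(\xi)|\le C\varepsilon. \tag{4.1}$$

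**Proof. Part 1.** By (A6), every two-step transition law of $(X_n,\xi_n)$ has a density in $(0,M^3\varepsilon^{-d}]$ with respect to $dx\,d\nu$. Start from a fixed state. The time averages of the densities at times $n\ge2$ are bounded, and are tight in $x$ by (2.2). So they are weakly relatively compact in $L^1$. Any limit is an invariant probability under which $Ee^{\eta v(X)}\le C$.

Doob's theorem [12] states that if the $k$-step transition laws of a chain are all equivalent for some $k$, then an invariant probability is unique, and is the limit in total variation from every state. It applies both to $(X_n,\xi_n)$ and to $\xi_n$. This gives a stationary solution and the asserted convergence.

**Part 2.** We show that every stationary solution is this Markov chain. (For smooth maps, the analogous statement is that anticipating invariant measures require a nonzero exponent [13].)

Let $P$ also denote the transition operator of the data. Fix $m\ge1$ and measurable functions $|g|\le1/2$ and $|u|\le1$, with $u$ uniformly Lipschitz in its first argument. Put
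$$Y_k=u(X_{k-m},\xi_{k-m},\dots,\xi_{k-1})\,[g(\xi_k)-Pg(\xi_{k-1})].$$

For $r>0$ and a rational point $x$, grow a tree from $x$ at time $0$, using only the data. If $B(z,r)$ is not cut at time $k$, a node at $z$ has the single child $z+\varepsilon H(z,\xi_k)$. Otherwise it has the $M$ children $z+\varepsilon h_i(\xi_k)$. Define $\hat Y_k$ along a branch by substituting its position for $X_{k-m}$.

For $0<t\le1$, let $Z_n$ be the sum of $\exp(t\sum_{m\le k<n}\hat Y_k)$ over the branches of length $n$. Given the past data, $\hat Y_n$ has mean zero, and $|\hat Y_n|\le1$. By (A2),
$$E[Z_{n+1}\mid\xi_j,\ j<n]\le(1+t^2+eM^2r)Z_n,\qquad n\ge m.$$
By Markov's inequality and Borel-Cantelli, $\limsup n^{-1}\log Z_n\le t^2+eM^2r$ w.p.1, simultaneously for all rational $x$.

If $|X_0-x|\le r$, one branch has position $X_k-X_0+x$ at every time $k$. Therefore
$$\limsup_n\frac1n\sum_{m\le k<n}Y_k\le t+eM^2r/t+Cr\quad\text{w.p.1},$$
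where $C$ is the Lipschitz constant of $u$. Let $r\to0$ and then $t\to0$. The ergodic theorem gives $EY_0\le0$, and replacing $g$ by $-g$ gives $EY_0=0$.

The arguments of $u$ determine $X_{k-m},\dots,X_k$, and $m,u,g$ are arbitrary. So, given $\mathcal F_k=\sigma(X_j,\xi_j,\ j<k)$, the datum $\xi_k$ has law $P(\xi_{k-1},\cdot)$. This proves uniqueness.

**Part 3.** Write $F_n(x)=x+\varepsilon H(x,\xi_n)$, and let $\mu_n$ be the conditional law of $X_n$ given all the data. By Part 2, $\mu_n$ depends only on $\{\xi_j,\ j<n\}$. Also, $\mu_{n+1}$ is the image of $\mu_n$ under $F_n$.

Let $\pi_\xi$ be the law of $X_0$ given $\xi_{-1}=\xi$. It is the image of an absolutely continuous law under a map which is at most $M$-to-one, so it is nonatomic. The law $\mu^{(n)}$ of $X_0$ given $\xi_{-n-1},\dots,\xi_{-1}$ is the image of $\pi_{\xi_{-n-1}}$ under $F_{-1}\circ\dots\circ F_{-n}$. By martingale convergence, $\mu^{(n)}\to\mu_0$ weakly w.p.1. Hence
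$$E[\mu^{(n)}\times\mu^{(n)}]\to\Gamma\equiv E[\mu_0\times\mu_0]\quad\text{weakly}.$$

The left side is the law at time $n$ of two runs whose initial values are drawn independently from $\pi_{\xi_{-1}}$. These values are distinct w.p.1 and have $K<\infty$. So the upper bounds of Theorem 1 apply.

If $d=1$, they give $\int\min(|x-\tilde x|,1)\,d\Gamma=0$. Thus $\mu_0$ is a point mass, which proves (a).

If $d\ge2$, lower semicontinuity gives $\int|x-\tilde x|\,d\Gamma\le C\varepsilon$ and

$$E\,\mu_0(B(X_0,r))=\Gamma\{|x-\tilde x|\le r\}\le C(r/\varepsilon)^{d-1}. \tag{4.2}$$

By (4.2), $\int|x-\tilde x|\,d\Gamma\ge c\varepsilon$. The infimum in (4.1) is at least half this integral, by the triangle inequality. It is at most this integral, by taking $g$ to be the conditional mean. This proves (4.1).

By (4.2) and Borel-Cantelli, w.p.1,

$$\mu_0(B(X_0,2^{-k}))\le k^2\,2^{-k(d-1)}\quad\text{for all large }k. \tag{4.3}$$

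**Part 4.** It remains to bound the mass of small balls from below when $d\ge2$. Fix $R$. The constants may now depend on $R$ and $\varepsilon$.

Let $\Omega_R$ be the event that, for every $k\ge1$, at most $k/4$ of $|X_{-1}|,\dots,|X_{-k}|$ exceed $R$. By the maximal ergodic inequality, $P(\Omega_R)\to1$ as $R\to\infty$. We claim that for $0<\alpha<1$ and $0<r\le\alpha^2/2$,

$$P\big(\Omega_R\cap\{\mu_0(B(X_0,2r))\le\alpha^7r^{d-1}\}\big)\le C\alpha. \tag{4.4}$$

Put $\ell=\alpha^7r^{d-1}$ and $N=\lceil\alpha/r\rceil$. Unless otherwise indicated, sums run over $-N\le n<0$. Define the set of *light* points at time $n$ by
$$L_n=\{x:\mu_n(B(x,2r))\le\ell\}.$$
The light mass which arrives near the iterate at step $n$ is
$$U_n=\mu_n\{x\in L_n:\ |x-X_n|>r,\ |F_n(x)-X_{n+1}|\le r\}.$$
By (A2), the set in braces is covered by $M$ balls of radius $r$. Any such ball which meets $L_n$ has mass at most $\ell$. Thus $U_n\le M\ell$. Stopping when the accumulated mass first exceeds $\ell$, we get

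$$E\sum_nI\Big\{\sum_{-N\le k<n}U_k\le\ell\Big\}E_nU_n\le(M+1)\ell. \tag{4.5}$$

Let $\mathcal E$ be the event in (4.4), with the further requirement that $B(X_n,2r)$ is not cut at time $n$ for any $-N\le n<0$. By (A2), this requirement removes probability at most $2MrN\le4M\alpha$. So it suffices to show that $P(\mathcal E)\le C\alpha$.

An uncut ball is translated by $F_n$. Therefore, on $\mathcal E$,
$$\begin{aligned}\mu_{n+1}(B(X_{n+1},2r))&\ge\mu_n(B(X_n,2r)),\\ \mu_{n+1}(B(X_{n+1},r))&\ge\mu_n(B(X_n,r))+U_n .\end{aligned}$$
Since $X_0\in L_0$ on $\mathcal E$, we conclude that

$$X_n\in L_n\ \ (-N\le n\le0)\quad\text{and}\quad\sum_nU_n\le\ell\qquad\text{on }\mathcal E. \tag{4.6}$$

**Part 5.** We now show that if $\mathcal E$ is not rare, there is too much light mass for (4.6) to hold.

Let $x,\tilde x\in B(0,R)$ and $|x-\tilde x|>\alpha^2\ge2r$. Apply (A4), with radius $3R/\varepsilon$, to the set $\{j:|x-\tilde x+\varepsilon j|\le r\}$. On this set $\langle-j,x-\tilde x\rangle\ge\alpha^4/(2\varepsilon)$. Hence $P_n\{|F_n(x)-F_n(\tilde x)|\le r\}\ge c\alpha^4r^d$. Since $\mu_n$ and $X_n$ are $\mathcal F_n$-measurable,

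$$E_nU_n\ge c\alpha^4r^d\,I\{|X_n|\le R\}\big[\mu_n(L_n\cap B(0,R))-\mu_n(B(X_n,\alpha^2))\big]. \tag{4.7}$$

Let $q$ be the conditional probability of $\mathcal E$ given all the data. Let $\mathcal N$ be any fixed subset of $\{-N,\dots,-1\}$ with at least $3N/4$ elements. On $\mathcal E$, by (4.6) and the definition of $\Omega_R$, we have $X_n\in L_n\cap B(0,R)$ for at least $N/2$ of the $n\in\mathcal N$. Conditioning on the data gives

$$\sum_{n\in\mathcal N}\mu_n(L_n\cap B(0,R))\ge qN/2 . \tag{4.8}$$

There are finitely many sets $\mathcal N$. So on $\mathcal E$ we may use (4.8) with the random set $\{n:|X_n|\le R\}$.

We discard two exceptional events. First, $P(\mathcal E\cap\{q\le\alpha\})=E[q;\,q\le\alpha]\le\alpha$. Second, by (4.2), stationarity and $d\ge2$,
$$P\Big\{\sum_n\mu_n(B(X_n,\alpha^2))>\alpha N/4\Big\}\le C\alpha .$$
On the rest of $\mathcal E$, (4.7) and (4.8) yield
$$\sum_nE_nU_n\ge c\alpha^5r^dN\ge c\alpha^6r^{d-1}=c\ell/\alpha .$$
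By (4.6), all the indicators in (4.5) equal one there. Markov's inequality applied to (4.5) shows that this remaining event has probability at most $C\alpha$. This proves (4.4).

Finally, take $r=2^{-k}$ and $\alpha=k^{-2}$ in (4.4), apply Borel-Cantelli, and let $R\to\infty$. W.p.1,
$$\mu_0(B(X_0,2^{1-k}))>k^{-14}\,2^{-k(d-1)}\quad\text{for all large }k .$$
With (4.3), this gives $\log\mu_0(B(X_0,r))/\log r\to d-1$ w.p.1. Given the data, $X_0$ has law $\mu_0$. So $\mu_0$ has exact dimension $d-1$, and since $0<d-1<d$, it is nonatomic and singular. Q.E.D.

**Remark.** Some nondegeneracy of the jumps is needed on both sides of the dichotomy. In the untruncated scalar algorithm of [1], the steps are $\pm\varepsilon$. The difference stays in a coset of $2\varepsilon\mathbb Z$, so most pairs of runs never approach each other, although $d=1$. In the other direction, $d$ independent scalar copies of (1.2) synchronize in the sense of Theorem 1(a), for every $d$. Condition (A3) fails in both cases. Our assumptions also exclude bounded regressors and regressors formed by a shift register, and we have not tracked the dependence of the constants on $d$.
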